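# A Data Rate Theorem for Synchronization of Uncertain Lurie Systems of Relative Degree One under Infrequent Transmissions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two identical Lurie systems of order $n$ are to be synchronized, with decay exponent $\eta$, over a noiseless digital channel that carries only the coded output error. The linear part is known and minimal, with scalar input and output and relative degree one. The nonlinearity may depend on time, and only its Lipschitz constant is known. Let $\lambda>0$ be the sum of $\eta$ and the worst-case Lyapunov exponent of the uncontrolled error, and let $\nu_i$ be the zeros of the linear part. We prove that, as the minimal spacing of the prescheduled transmissions grows, the least average bit rate over all causal coders and controllers tends to
$$\frac1{\ln2}\Big(n\lambda+\sum_i\min\{(\operatorname{Re}\nu_i+\eta)^+,\lambda\}\Big).$$
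Without a restriction on the spacing this number is an upper bound. In every even order there are passifiable systems for which that bound is almost attained, and which need almost $n/2$ times their worst-case entropy or more. For oscillatory minimum-phase systems of second order on the boundary of absolute stability, binary coders with uniform sampling need a rate of at least $c\sqrt\eta$ as $\eta\to0$, while larger alphabets need only $O(\eta)$.

## I. Introduction

How many bits per second does it cost to synchronize two oscillators through a digital channel? For a known linear plant with poles $p_i$, the Data Rate Theorem gives the threshold $\sum_i(\operatorname{Re}p_i+\eta)^+/\ln2$ for decay with exponent $\eta$ [3, 4]. The zeros play no part, and nothing is lost by sending long packets rarely. Entropy theories for known nonlinear systems are developed in [5, 6].

Fradkov, Andrievsky and Evans [1] synchronize two passifiable Lurie systems by transmitting the sign of the output error. Their analysis uses nothing about the nonlinearity except its Lipschitz constant, and concludes that a high enough rate suffices. They do not determine the least rate. They also leave open the choice of the best coder; the binary one had been found optimal for an observer-based scheme in [2]. We study both questions with the same knowledge of the nonlinearity. As is customary in absolute stability theory, we allow it to depend on time.

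For uncertain plants the available results are mostly bounds. Sufficient rates are given in [7, 8]. Okano and Ishii [9] treat uncertain autoregressive plants within a structured class of controllers. They show that the rate can exceed that of the worst fixed plant, and their conditions are tight for scalar plants. Lower bounds through invariance feedback entropy appear in [10]. Berger and Jungers [11] show that a switched linear system with known switching signal can be observed at its *worst-case entropy*, the largest growth rate of volumes of any dimension. They also show that with unknown arbitrary switching no finite rate need suffice for stabilization [12].

Our main result, Theorem 1, determines the minimal rate in the limit of infrequent transmissions, for every minimal linear part of relative degree one. It differs from the linear theorem in two ways. Each of the $n$ modes, stable or not, costs as much as the most unstable motion. Each unstable zero adds its real part, up to the ceiling $\lambda$.

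For unrestricted schedules we determine the minimal rate only within the factor $2n-1$ in general. Theorem 2 shows, however, that for certain lightly damped resonators frequent transmissions save almost nothing. Theorem 3 exhibits second-order systems for which uniformly sampled binary coders are worse than optimal by an unbounded factor.

The proofs use Barabanov's norm [13] and an entropy balance of the kind used for Bode-type inequalities in [14]. The main new ingredient is an estimate of the uncertainty that an arbitrary control creates through the unknown nonlinearity.

Section II states the problem and Section III constructs the coder and controller. The main theorem is proved in Section IV. Resonators, binary coders and the Chua system are treated in Section V. The lemmas are proved in the Appendices.

## II. Description of the synchronization problem

The master and the slave are
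$$\dot x=Ax+B\varphi(t,Cx),\qquad \dot z=Az+B\varphi(t,Cz)+Bu,\tag{1}$$
where $x,z\in\mathbb R^n$, $B$ is a column and $C$ is a row. We make two assumptions.

**A1.** The function $\varphi$ is measurable in $t$, $\varphi(\cdot,0)$ is locally integrable, and $|\varphi(t,y)-\varphi(t,y')|\le L|y-y'|$. The constant $L>0$ is known, and $\varphi$ is otherwise arbitrary.

**A2.** The triple $(A,B,C)$ is controllable and observable, and $CB\ne0$.

The transfer function $W(s)=C(sI-A)^{-1}B$ then has $n-1$ zeros $\nu_1,\dots,\nu_{n-1}$, counted with multiplicity. It is passifiable in the sense of [1] when $CB>0$ and all $\operatorname{Re}\nu_i<0$.

The errors $e=x-z$ and $\varepsilon=Ce$ satisfy
$$\dot e=Ae+B(\theta(t)\varepsilon-u),\qquad|\theta(t)|\le L.\tag{2}$$
Every such measurable $\theta$ occurs, as the choice $\varphi=\theta(t)y$ shows.

A *scheme* has instants $0<t_0<t_1<\cdots\to\infty$ and alphabet sizes $N_k\ge2$, all fixed in advance. At time $t_k$ the coder sends a symbol $s_k$, which is any function of $\varepsilon|_{[0,t_k]}$. On $[t_k,t_{k+1})$ the control is an integrable function determined by $s_0,\dots,s_k$. On $[0,t_0)$ it is fixed. The rate of the scheme is
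$$R=\limsup_{t\to\infty}\frac1t\sum_{t_k\le t}\log_2N_k .$$
Given $\eta>0$, the goal is that, for some $M$,
$$|e(t)|\le M\mathrm e^{-\eta t}\quad\text{for all }t\ge0,\ |e(0)|\le1\text{ and all }\varphi\text{ satisfying A1}.\tag{3}$$
The initial radius is immaterial, since (2) is homogeneous. Let $R(T)$ be the infimum of the rates of schemes that achieve (3) and have $t_{k+1}-t_k\ge T$ for all $k$. Thus $R(0)$ refers to unrestricted schedules.

Let $\Phi_\theta(t)$ be the transition matrix of $\dot d=(A+\theta BC)d$, and put
$$\Lambda=\lim_{t\to\infty}\frac1t\ln\sup_\theta\|\Phi_\theta(t)\|,\qquad\lambda=\Lambda+\eta .$$
The worst-case entropy is defined through exterior powers:
$$\mathcal H=\frac1{\ln2}\max_{1\le k\le n}\lambda_k,\qquad \lambda_k=\lim_{t\to\infty}\frac1t\ln\sup_\theta\big\|{\wedge^k}\big(\mathrm e^{\eta t}\Phi_\theta(t)\big)\big\|.$$
In particular $\lambda_1=\lambda$. Unless stated otherwise, $K$ and $c$ denote positive constants depending only on $A,B,C,L,\eta$, and $X\lesssim Y$ means $X\le KY$.

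Barabanov's theorem [13] concerns a compact convex family of matrices without a common nontrivial invariant subspace. It provides a norm in which every solution satisfies $\|d(t)\|\le\mathrm e^{\Lambda t}\|d(0)\|$, with equality along some solution from each initial point. A subspace invariant under $A$ and $BC$ either lies in $\ker C$ or contains $B$, so it is trivial by A2. Hence
$$c\,\mathrm e^{\Lambda t}|d|\le\max_\theta|\Phi_\theta(t)d|\le K\mathrm e^{\Lambda t}|d|.\tag{4}$$
If $\lambda\le0$, then $u=0$ achieves (3). We therefore assume $\lambda>0$.

For a string $\mathbf s=(s_0,\dots,s_k)$, let $S_{\mathbf s}$ be the set of values $e(t_k)$ on trajectories that produce $\mathbf s$. The string fixes the next piece of the control, while the future of $\theta$ is free. Consequently
$$\text{the set reachable from }S_{\mathbf s}\text{ at time }t_{k+1}\text{ is }\bigcup_sS_{\mathbf ss}.\tag{5}$$
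Our lower bounds use only this causality, so they remain valid if the coder sees the whole past of $e$ and $\theta$.

**Normalization.** In Sections III and IV and Appendices A and B we replace $e,u,A$ by $\mathrm e^{\eta t}e$, $\mathrm e^{\eta t}u$, $A+\eta I$. The goal becomes $|e(t)|\le M$, and (4) holds with exponent $\lambda$. The zeros become $\nu_i+\eta$, and within the proofs we again call them $\nu_i$. Rescaling $B,u,L$, we also take $CB=1$. In coordinates $e=(\varepsilon,\xi)$ with $B=(1,0)$, equation (2) reads
$$\dot\varepsilon=(a+\theta)\varepsilon+f\xi-u,\qquad\dot\xi=Z\xi+b\varepsilon.\tag{6}$$
The eigenvalues of $Z$ are the zeros, and $(Z,b,f)$ is controllable and observable. We take $Z=\operatorname{diag}(Z_0,Z_1,Z_2)$, where the spectra of the blocks lie in
$$\operatorname{Re}\nu<0,\qquad0\le\operatorname{Re}\nu<\lambda,\qquad\operatorname{Re}\nu\ge\lambda,$$
respectively. Let $q$ and $p$ be the sizes of $Z_1$ and $Z_2$, and let $\sigma=\operatorname{tr}Z_1$.

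## III. Coding procedure

The uncertainty in (6) acts only while $\varepsilon\ne0$. The controller therefore holds its nominal output at zero. It corrects $\xi$ by short pulses placed just before transmissions, so that their uncertain effect is reported at once.

A *nominal trajectory* $g=(\varepsilon_g,\xi_g)$ is a solution of (6) with $\theta=0$. Any continuous piecewise linear $\varepsilon_g$ is produced by the control $u=a\varepsilon_g+f\xi_g-\dot\varepsilon_g$. Under this control the deviation $d=e-g$ obeys
$$\dot d=(A+\theta BC)d+B\theta\varepsilon_g.\tag{7}$$

**Initial phase.** On $[0,t_0]$ take $g(0)=0$ and $|\varepsilon_g|\le K_0$, with $\varepsilon_g$ equal alternately to $\pm K_0$ at $n$ instants. If $K_0$ is large and $t_0\le1/K_0$, then (7) gives $|Cd|<K_0$. Hence $\varepsilon$ has at least $n-1$ distinct zeros.

Suppose two trajectories have the same output on $[0,t_0]$. Their $\xi$-components differ by some $\mathrm e^{Zt}v$, and (6) gives $|f\mathrm e^{Zt}v|\le2L|\varepsilon(t)|$. By continuity this holds for every $t\le t_0$, so $f\mathrm e^{Zt}v$ has $n-1$ zeros. A nonzero solution of a fixed linear differential equation of order $n-1$ has at most $n-2$ zeros on a sufficiently short interval. For small $t_0$, observability thus gives $v=0$. The coder therefore knows $\xi(0)$, and by (6) it knows $e(t)$ for all $t\ge t_0$.

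**One interval.** Suppose that at time $t_k$ both ends hold an estimate $\hat e=(\hat\varepsilon,\hat\xi)$ and a number $I$. Put $\Delta=t_{k+1}-t_k$ and start $g$ at $\hat e$. Let $\varepsilon_g$ fall linearly to zero in a short time $h$, stay at zero, and end with a triangular pulse of width $h$ and signed area $I$. Variation of constants in (6) and (7) gives
$$e(t_{k+1})=(\varepsilon',\xi^-)+\Phi\,(e(t_k)-\hat e)+r,\qquad\xi^-=\mathrm e^{Z\Delta}\hat\xi+bI,\tag{8}$$
where
$$|\varepsilon'|\le L|I|,\qquad\|\Phi\|\lesssim\mathrm e^{\lambda\Delta},\qquad|r|\le K(\Delta)\,h\,(|\hat\varepsilon|+|I|).$$
Both ends know the prediction $\xi^-$. At $t_0$ we set $\xi^-=0$.

**The cycle.** Take $T_1\ge T$ and a large $P\ge(p+1)T_1$ from Lemma 1 of Appendix A. Divide the time after $t_0$ into cycles of length $P$, with transmissions at the offsets $0,T_1,\dots,pT_1$.

At every transmission the coder sends the integer $\hat\varepsilon$ nearest to $\varepsilon$. At offset $0$ it also sends the integer vector $w$ nearest to $\xi-\xi^-$, and both ends set $\hat\xi=\xi^-+w$. At the other offsets they set $\hat\xi=\xi^-$.

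Each vector $w$ triggers the pulses of Lemma 1. These have areas $I_1(w),\dots,I_p(w)$ at delays $T_1,\dots,pT_1$, and areas $J_1(w),\dots,J_q(w)$ at delays $P,\dots,qP$. Areas due at the same instant are added to give the number $I$ in (8).

## IV. Evaluation of the minimal data rate

**Theorem 1.** *Let A1 and A2 hold and let $\lambda=\Lambda+\eta>0$. In terms of the zeros of $W$, put*
$$R_\infty=\frac1{\ln2}\Big(n\lambda+\sum_{i=1}^{n-1}\min\{(\operatorname{Re}\nu_i+\eta)^+,\lambda\}\Big).$$
*Then $R(T)\le R_\infty$ for all $T\ge0$, and*
$$R(T)\ge R_\infty-K\frac{\ln T}T\qquad(T\ge3),$$
*where $K$ depends only on $A,B,C,L,\eta$. If all $\operatorname{Re}\nu_i<-\eta$, the upper bound is approached by schemes with uniform sampling and a constant alphabet.*

*Proof of the upper bound.* After normalization, $R_\infty\ln2=(n+p)\lambda+\sigma$. We use the scheme of Section III. Here constants may depend on $T_1$, but not on $P$, $h$ or the cycle.

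Suppose that all remainders in (8) so far satisfy $|r|\le1$. After the transmission at offset $0$ we have $|e-\hat e|\le\sqrt n$. Each later transmission resets the error in $\varepsilon$ to at most $1/2$. So (8) gives $|e-\hat e|\le K$ after each of these $p$ transmissions.

At the end of the cycle, (8) then gives $|w|\le K\mathrm e^{\lambda P}$. This also holds at $t_0$. By Lemma 1, the pulses at offsets $T_1,\dots,pT_1$ have areas at most $K\mathrm e^{\lambda P}$, and the pulse that ends a cycle has area at most $K\mathrm e^{(\lambda+\sigma)P}$. By (8), the same bounds hold for $|\hat\varepsilon|$ at the respective instants. None of these bounds involves $h$. A sufficiently small $h$ therefore preserves $|r|\le1$, and all the estimates follow by induction.

The estimate $\hat\xi$ is a sum of responses, one for each $w$ together with its pulses. By Lemma 1, each response lies in the stable subspace of $Z$ after its last pulse. Hence $\hat\xi$ is uniformly bounded, and so is $e(t)$.

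The product of the alphabet sizes over one cycle is at most
$$K\,\mathrm e^{(n-1)\lambda P}\cdot\mathrm e^{(\lambda+\sigma)P}\cdot\mathrm e^{p\lambda P}.$$
The rate is thus at most $R_\infty+K/P$, and $P$ can be arbitrarily large. If $p=q=0$, there is one transmission per cycle, which proves the last assertion.

*Proof of the lower bound.* Fix a scheme that achieves the goal, with $\Delta_k=t_k-t_{k-1}\ge T\ge3$. Below, $O(1)$ may depend on the scheme but not on the horizon $l$.

Put $m=p+q$ and $Z_+=\operatorname{diag}(Z_1,Z_2)$. Let $\Pi$ be the projection of $e$ onto the corresponding $m$ coordinates of $\xi$, and let
$$\sigma_+=\sum_i(\operatorname{Re}\nu_i-\lambda)^+ .$$

*Step 1: a random sequence of states.* Let $Q_0$ be the ellipsoid reached at $t_0$ from the unit ball with $\theta=0$. Given the past and the convex body $Q_k$, draw $X_k$ uniformly from $Q_k$. Let $s_k$ be the first symbol for which $X_k$ lies in the closure of $S_{s_0\dots s_k}$, and let $p_k$ be the conditional probability of the symbol obtained. Then
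$$\mathbb E\ln(1/p_k)\le\ln N_k,\qquad(\operatorname{diam}S_{s_0\dots s_k})^n\gtrsim p_k\operatorname{vol}Q_k>0 .$$

Apply Lemma 3 of Appendix B to $S_{s_0\dots s_k}$ and the next piece of the control. It gives a reachable convex body $Q_{k+1}$, a vector $\mu^{k+1}=(\mu_0,\dots,\mu_n)$ and a set $U_{k+1}\subset\mathbb R^m$. We make one choice for each string, so these objects take finitely many values. By (5) the construction can be continued.

*Step 2: the volume balance.* For $k\ge1$ put
$$\rho_k=\mu^k_n,\qquad V_k=\ln\frac{\operatorname{vol}Q_k}{\rho_k^{\,n}},\qquad\Sigma_l=\sum_{k\le l}\ln N_k .$$
Lemma 3 gives $\rho_k\lesssim M$ and
$$V_k\ge\ln(\mu^k_0/\mu^k_n)-K\ge-K,\tag{9}$$
$$n\ln(\rho_{k+1}/\rho_k)\ge n\lambda\Delta_{k+1}+V_k+\ln p_k-K.\tag{10}$$
Summing (10) and taking expectations, we obtain
$$\Sigma_l\ge n\lambda t_l+\sum_{k=1}^l\mathbb EV_k-Kl-O(1).\tag{11}$$
Since $l\le t_l/T$, this finishes the proof if $m=0$. Let $m\ge1$.

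*Step 3: the cost of the zeros.* Write $\mathsf h$ and $\mathsf H$ for differential and discrete entropy, in nats. Put $Y_k=\Pi X_k$. By Lemma 3,
$$a_k:=Y_k-\mathrm e^{Z_+\Delta_k}Y_{k-1}\in U_k .$$
If $F$ is a fiber of $\Pi$ in a convex body $Q$, then $Q\supset\frac12(Q+F)$, so $\operatorname{vol}Q\ge2^{-n}\operatorname{vol}\Pi Q\cdot\operatorname{vol}F$. The density of $Y_k$ given $X_0,\dots,X_{k-1}$ is therefore at most $2^n/\operatorname{vol}\Pi Q_k$. All densities involved are bounded and have bounded support, so the entropies below are finite. The chain rule gives
$$\mathsf h(Y_0,\dots,Y_l)\ge\sum_{k=1}^l\mathbb E\ln\operatorname{vol}\Pi Q_k-Kl-O(1).$$
The set $U_k$ is determined by $\mu^k$, and $Y_l$ is bounded. Hence
$$\mathsf h(a_1,\dots,a_l,Y_l)\le\mathsf H(\mu^1,\dots,\mu^l)+\sum_{k=1}^l\mathbb E\ln\operatorname{vol}U_k+O(1).$$
The linear map $(Y_0,\dots,Y_l)\mapsto(a_1,\dots,a_l,Y_l)$ is block triangular, and it increases entropy by exactly $(t_l-t_0)\operatorname{tr}Z_+$. Combine these facts with Lemma 3(c) and the inequality $1\le\ln\Delta_k\le\Delta_k\ln T/T$. The result is
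$$\sum_{k=1}^l\mathbb EV_k\ge\Big(\operatorname{tr}Z_+-\sigma_+-K\frac{\ln T}T\Big)t_l-\mathsf H(\mu^1,\dots,\mu^l)-O(1).\tag{12}$$

*Step 4: the entropy of the scales.* Given $\mu^1$, the later vectors $\mu^k$ are determined by the integers $\log_2(\rho_k/\rho_{k-1})$ and $\log_2(\mu^k_j/\mu^k_n)$, $j<n$. The sum of the expected moduli of these integers is at most $K(\Sigma_l+l)+O(1)$.

For the integers of the second kind this follows from (9) and (11). For those of the first kind, (9) and (10) bound the negative part of $n\ln(\rho_{k+1}/\rho_k)$ by $\ln(1/p_k)+K$. The sum of the positive parts exceeds that of the negative parts by at most $O(1)$, because $\rho_l\lesssim M$.

Comparison with the distribution proportional to $\mathrm e^{-|i|/T}$ shows that an integer random variable $\iota$ has $\mathsf H(\iota)\le\mathbb E|\iota|/T+\ln(1+2T)$. Therefore
$$\mathsf H(\mu^1,\dots,\mu^l)\le K\Sigma_l/T+Kl\ln T+O(1).$$
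Substitution into (12) and (11) yields
$$\Big(1+\frac KT\Big)\Sigma_l\ge\Big(n\lambda+\operatorname{tr}Z_+-\sigma_+-K\frac{\ln T}T\Big)t_l-O(1).$$
Finally, $\operatorname{tr}Z_+-\sigma_+=\sum_i\min\{(\operatorname{Re}\nu_i)^+,\lambda\}$. Divide by $t_l$ and let $l\to\infty$. ∎

**Corollary.** *Under the assumptions of Theorem 1, $\mathcal H\le R(0)\le R_\infty\le(2n-1)\mathcal H$. If all $\operatorname{Re}\nu_i\le-\eta$, the factor $2n-1$ can be replaced by $n$.*

*Proof.* The upper bounds follow from $\lambda\le\mathcal H\ln2$. For the lower bound, fix $\theta$ and $t$. Initial errors $e,e'$ that produce the same symbols satisfy $|\Phi_\theta(t)(e-e')|\le2M$. So the image of the unit ball under $\Phi_\theta(t)$ is covered by $\prod_{t_j\le t}N_j$ balls of radius $2M$. Projection onto its $k$ longest axes gives $\|{\wedge^k}\Phi_\theta(t)\|\le(2M)^k\prod_{t_j\le t}N_j$. ∎

*Remark 1.* The lower bounds use the dependence of $\varphi$ on time. They apply already to the known characteristic $L|y|$ with an unknown common bias, $\varphi=L|y+w(t)|$. Indeed, any solution of (2) is realized by choosing $w$ so that $Cx+w=\frac12(\varepsilon+|\varepsilon|\theta/L)$.

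*Remark 2.* The scheme of Section III establishes the limit in an idealized model. It measures $\varepsilon$ exactly and continuously, and its control peaks and overshoot $M$ may be large.

## V. Examples

### A. Resonators: frequent transmissions need not help

**Theorem 2.** *Let $n$ be even, $\eta>0$ and $\delta_0\in(0,1)$. There are $L>0$ and a passifiable triple of order $n$ satisfying A2, with $\lambda>0$ and all $\operatorname{Re}\nu_i<-\eta$, such that*
$$(1-\delta_0)\frac{n\lambda}{\ln2}\le R(0)\le\frac{n\lambda}{\ln2},\qquad\mathcal H\le(2+\delta_0)\frac\lambda{\ln2}.$$

*Proof.* Here and in Appendix C, constants depend only on $n$. Fix a small $\delta>0$ and rationally independent $\omega_1,\dots,\omega_{n/2}\in[1,1+\delta]$. Identify $\mathbb R^n$ with $\mathbb C^{n/2}$ and put
$$J=\operatorname{diag}(\mathrm i\omega_j),\qquad B=\sqrt{2/n}\,(1,\dots,1),\qquad C_0e=\sqrt{2/n}\,\operatorname{Im}\sum_je_j .$$
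For a small $L\le\delta^3$ let
$$C=C_0(I+LJ),\qquad\gamma=\frac L{\pi n},\qquad A=J-(\gamma+\eta)I.\tag{13}$$
Then
$$W(s-\gamma-\eta)=(1+Ls)\,\frac2n\sum_j\frac{\omega_j}{s^2+\omega_j^2}.$$
The zeros of the sum interlace its poles on the imaginary axis. Thus A2 holds, $CB>0$ and all $\operatorname{Re}\nu_i<-\eta$. We multiply $e$ and $u$ by $\mathrm e^{\eta t}$, so that $A$ becomes $J-\gamma I$ and the goal is boundedness.

*The rate.* Let $\mathcal V_l$ be the largest volume of the closure of a set of states at time $l\pi$ compatible with one string of earlier symbols. Damping multiplies volumes by $\mathrm e^{-n\gamma\pi}=\mathrm e^{-L}$ in time $\pi$.

If the window $[l\pi,(l+1)\pi)$ contains no transmission, Lemma 4 of Appendix C, applied to $\mathrm e^{\gamma t}e$, gives $\mathcal V_{l+1}\ge\mathrm e^{L(1-K\delta)}\mathcal V_l$. Otherwise the choice $\theta=0$ gives $\mathcal V_{l+1}\ge\mathrm e^{-L}\mathcal V_l/\prod N_k$, where the product is over the window. The number of windows of the second kind is at most the number of bits sent. Since $\mathcal V_l$ is bounded,
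$$(\ln2+2L)\,R(0)\ge(1-K\delta)L/\pi=(1-K\delta)n\gamma.\tag{14}$$
The same volume estimate, with $u=0$ and no transmissions, gives $\lambda\ge(1-K\delta)\gamma>0$.

*The entropy.* Let $\mathsf P(t)$ be the orthogonal projector onto a $k$-plane carried by $\Phi_\theta$. The logarithm of $k$-volume in this plane has derivative $-k\gamma+\theta\,C\mathsf P(t)B$. Take a window $[0,\tau]$ with $L\tau\le1$, and a real orthonormal basis $v^1,\dots,v^k$ of the plane at its start. Since $\mathrm e^{\gamma t}\Phi_\theta(t)=\mathrm e^{Jt}+O(L\tau)$,
$$C\mathsf P(t)B=\frac1n\operatorname{Im}\Omega(\omega t)+O(L+L\tau),\qquad\Omega(\alpha)=\sum_{i=1}^k\Big(\sum_jv^i_j\mathrm e^{\mathrm i\alpha_j}\Big)^2 .$$

Let $\langle\cdot\rangle$ denote the mean over the torus. A common shift of the phases rotates $\Omega$, so $\langle|\operatorname{Im}\Omega|\rangle=\frac2\pi\langle|\Omega|\rangle$. Parseval's identity gives $\langle|\Omega|\rangle\le k$, and also
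$$\langle|\Omega|^2\rangle\le2\sum_{j,j'}\Big|\sum_iv^i_jv^i_{j'}\Big|^2=2\sum_{i,i'}\Big(\sum_jv^i_j\overline{v^{i'}_j}\Big)^2\le2k .$$
The last step holds because the inner sums with $i\ne i'$ are purely imaginary.

By Weyl's equidistribution theorem, time averages converge to torus means, uniformly over the compact set of bases. Choosing first $\tau$ large and then $L$ small, we obtain
$$\lambda_k\le\gamma\big(2\min\{k,\sqrt{2k}\}-k+\delta\big).$$
Hence $\lambda\le(1+\delta)\gamma$ and $\lambda_k\le(2+\delta)\gamma$ for all $k$. For small $\delta$ these bounds, (14) and Theorem 1 prove the claim. ∎

### B. The binary coder need not be optimal

**Theorem 3.** *Let $n=2$ and let A1 and A2 hold. Suppose that $\nu_1<0$, $\Lambda=0$, and every matrix $A+\theta BC$ with $|\theta|\le L$ has nonreal eigenvalues. There is $c>0$ such that the following holds for $0<\eta<\min\{1,|\nu_1|\}$. Every scheme with uniform sampling and $N_k=2$ that achieves (3) has $R\ge c\sqrt\eta$. With uniform sampling and a larger constant alphabet, any rate above $2\eta/\ln2$ suffices.*

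The hypotheses hold for the passifiable system (13) with $n=2$ and $L$ small, once its damping is adjusted to make $\Lambda=0$.

*Proof.* The second claim is part of Theorem 1. For the first we use the worst-case planar trajectory, as in the variational approach to absolute stability [15], and an antipodal argument of Borsuk type. We work with (2) itself, so constants do not depend on $\eta$.

Write a solution of $\dot d=(A+\theta BC)d$ as $d=r\,\mathbf n(\alpha)$, with $\mathbf n=(\cos\alpha,\sin\alpha)$. There are no real eigenvectors, so we may assume $c\le\dot\alpha\le K$. Put $\tau_\theta=dt/d\alpha$ and $g_\theta=d\ln r/d\alpha$. Both are $\pi$-periodic in $\alpha$ and monotone in $\theta$. With $\times$ the planar cross product, a direct computation gives
$$\tau_L-\tau_{-L}=2L\tau_L\tau_{-L}(C\mathbf n)(B\times\mathbf n),\qquad g_L-g_{-L}=2L\tau_L\tau_{-L}(C\mathbf n)(B\times A\mathbf n).$$
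Let $\theta_*(\alpha)=\pm L$ maximize $g_\theta$, and call the maximum $g_*$. Since $\Lambda=0$, we have $\int_0^\pi g_*=0$. Hence $v(d)=r\exp(-\int_0^\alpha g_*)$ is even, comparable to $|d|$, and constant under the feedback $\theta_*$.

Let $\alpha_*$ be the direction of $A^{-1}B$. There $g_L=g_{-L}$. But $\tau_L\ne\tau_{-L}$, because $W(0)\ne0$ and $A^{-1}B$ is not parallel to $B$. Reverse the sign of $\theta_*$ on the arcs $(\alpha_*,\alpha_*+\beta)+\pi\mathbb Z$. For small $\beta$, each passage through an arc lowers $\ln v$ by at most $K\beta^2$. It changes the travel time by at least $c\beta$, always with the same sign.

Let the sampling period $T$ exceed a large constant $T_0$. As $\beta$ runs over $[0,K/T]$, the direction of $d(T)$ varies continuously through an angle of at least $\pi$. The loss in $\ln v$ is at most $K'/T$.

Put $D(S)=\sup_{e,e'\in S}v(e-e')$. Differences of solutions of (2) with the same $\theta$ do not depend on the control. So if $S'$ is the set reachable from $S$ in time $T$, then for every row $\ell$
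$$\sup\ell S'-\inf\ell S'\ge\mathrm e^{-K'/T}D(S)\max_{v(d)\le1}\ell d .$$
Let the next bit cover $S'$ by two sets $S_0$ and $S_1$. If both are nonempty, consider the midpoints of the intervals spanned by $\ell S_0$ and $\ell S_1$. Their difference is a continuous odd function of $\ell$, so it vanishes for some $\ell\ne0$. The longer interval then contains the shorter. In every case, therefore, $D(S_i)\ge\mathrm e^{-K'/T}D(S)$ for some $i$.

Start from a set $S_{s_0}$ with more than one point, iterate using (5), and compare with (3). This gives $\eta T\le K'/T$, that is, $R=1/T\ge\sqrt{\eta/K'}$. If $T\le T_0$, then $R\ge\sqrt\eta/T_0$ directly. ∎

### C. The Chua system

In the example of [1], the slope of the nonlinearity lies in $[0.33,2.22]$ and $\eta=0.3$. Suppose that only this interval is known, and center it, so that $L=0.945$. After diagonal scaling, the matrix at the largest slope is
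$$\begin{pmatrix}12.2&\sqrt{10}&0\\ \sqrt{10}&-1&\sqrt{15.6}\\0&-\sqrt{15.6}&0\end{pmatrix}.$$
It has a real eigenvalue above $12.86$. Its symmetric part, and that at any smaller slope, has all eigenvalues below $12.92$. Thus $13.16<\lambda<13.22$. The zeros have real part $-0.5$ and cost nothing. Theorem 1 and the Corollary give
$$56.9<R_\infty<57.3\ \text{bit/s},\qquad18.9<R(0)<57.3\ \text{bit/s}.$$
For comparison, the simulations in [1], with fast sampling and one fixed nonlinearity, show a threshold of about 23 bit/s.

## VI. Conclusion

We have found the minimal synchronization rate, in the limit of infrequent transmissions, for Lurie systems with a minimal linear part of relative degree one and an unknown time-varying Lipschitz nonlinearity. It is determined by the order, the worst-case exponent and the unstable zeros. For unrestricted schedules the minimal rate exceeds the worst-case entropy by a factor of at most $2n-1$, and growth linear in $n$ does occur. Binary coding with uniform sampling can be arbitrarily far from optimal.

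The exact value of $R(0)$ for a general system remains open, as does the cost of the zeros at higher relative degree.

## Appendix A: Cancellation by pulses

**Lemma 1.** *Given $T$, there are a positive $T_1\ge T$ and a constant $K$ such that the following holds for arbitrarily large $P$. For every $w\in\mathbb R^{n-1}$ there are real numbers with $|I_j|\le K|w|$ and $|J_l|\le K\mathrm e^{\sigma P}|w|$ for which*
$$w+\sum_{j=1}^p\mathrm e^{-ZjT_1}bI_j+\sum_{l=1}^q\mathrm e^{-ZlP}bJ_l$$
*has zero components in the blocks $Z_1$ and $Z_2$.*

*Proof.* Subscripts $1,2$ on $b$ and $w$ denote block components. Choose $T_1$ so that $\nu\mapsto\mathrm e^{-\nu T_1}$ is injective on the spectrum of $Z_2$. Then $Z_2$ is a polynomial in $\mathrm e^{-Z_2T_1}$. By controllability, the vectors $\mathrm e^{-Z_2jT_1}b_2$, $1\le j\le p$, form a basis. This settles the case $q=0$.

Let $\nu_1,\dots,\nu_q$ be the eigenvalues of $Z_1$, and let $\lambda'<\lambda$ be their largest real part. Put $X=\mathrm e^{-Z_1P}$ and $x_i=\mathrm e^{-\nu_iP}$. For a small fixed $\delta$ there are arbitrarily large $P$ such that
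$$|x_i-x_j|\ge3\delta\max\{|x_i|,|x_j|\}\quad\text{whenever }\nu_i\ne\nu_j .$$
For different real parts this holds for all large $P$. For equal real parts it excludes a set of $P$ of density $O(\delta)$.

Any $y\in\mathbb R^q$ equals $F(Z_1)b_1$ for a polynomial $F$ of degree less than $q$, with coefficients linear in $y$. On the discs $|x-x_i|\le\delta|x_i|$, which are disjoint for distinct $\nu_i$, define
$$\psi(x)=x^{-1}F\big(\nu_i-P^{-1}\ln(x/x_i)\big).$$
Then $X\psi(X)=F(Z_1)$. Newton's interpolation formula gives
$$\psi(X)=\sum_{k=1}^q\psi_k\prod_{j<k}(X-x_jI),\qquad\psi_k=\frac1{2\pi\mathrm i}\oint\frac{\psi(x)\,dx}{\prod_{j\le k}(x-x_j)},$$
where the integral is over the boundaries of the discs. On them $|x-x_j|\ge\delta|x_j|$, so $|\psi_k|\le K|y|/|x_1\cdots x_k|$.

Expand the products and take real parts. This gives $y=\sum_{l=1}^qX^lb_1J_l$, with $J_l$ linear in $y$. Each $|J_l|$ is at most $K|y|$ times the largest product of $l$ of the numbers $1/|x_j|$. Thus
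$$|J_l|\le K|y|\,\mathrm e^{P\min\{\sigma,\,l\lambda'\}} .$$
Since $\lambda'<\lambda$, we have $\sum_l\mathrm e^{-Z_2lP}b_2J_l=E_Py$ with $\|E_P\|\to0$. It remains to solve
$$y+\sum_j\mathrm e^{-Z_1jT_1}b_1I_j=-w_1,\qquad E_Py+\sum_j\mathrm e^{-Z_2jT_1}b_2I_j=-w_2 .$$
The matrix of this system tends to a fixed invertible block triangular matrix. Hence $|y|$ and $|I_j|$ are at most $K|w|$. ∎

## Appendix B: Reachable sets

Let $b_+$ be the component of $b$ in the block $Z_+$, so that $\frac d{dt}\Pi e=Z_+\Pi e+b_+\varepsilon$. Put
$$\mathcal B(\mu)=\Big\{\sum_{j=0}^{m-1}\alpha_jZ_+^jb_+:\ |\alpha_j|\le\mu_j\Big\}.$$
Statements about $\Pi$ are omitted when $m=0$.

**Lemma 2.** *There is $\tau_0\in(0,1]$ with the following property. Take any initial state $e'$ and any integrable control on $[0,\tau_0]$. Let $\varepsilon^0$ be the output for $\theta=0$, and put*
$$\mu_j=\int_0^{\tau_0}(\tau_0-t)^j|\varepsilon^0(t)|\,dt .$$
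*Then the set reachable from $e'$ at time $\tau_0$ contains a compact convex set $Q$ such that*

*(a) $\operatorname{diam}Q\gtrsim\mu_0$ and $\operatorname{vol}Q\gtrsim\mu_0\prod_{j=2}^n\mu_j$;*

*(b) $\operatorname{vol}\Pi Q\gtrsim\mu_1\mu_n^{m-1}$;*

*(c) $\Pi Q-\mathrm e^{Z_+\tau_0}\Pi e'\subset K\mathcal B(\mu)$.*

*Proof.* Let $G(t)=C\mathrm e^{At}B$. Take $\tau_0$ so small that $\frac12\le G\le2$ on $[0,\tau_0]$ and $L\tau_0\le\frac1{40}$. Further smallness conditions appear below and depend only on the system.

An input $\zeta$ in place of $\theta\varepsilon$ produces the output $\varepsilon=\varepsilon^0+G*\zeta$. It is admissible if $|\zeta|\le L|\varepsilon|$. Put $I(t)=\int_0^t|\varepsilon^0|$. Admissible inputs satisfy $|\varepsilon-\varepsilon^0|\le2L\int_0^t|\varepsilon|$, and hence
$$\tfrac12I(t)\le\int_0^t|\varepsilon|\le2I(t).\tag{15}$$
Integration by parts gives $\int(\tau_0-t)^j|\varepsilon|\le2\mu_j$. In the basis $b_+,\dots,Z_+^{m-1}b_+$, the coefficient of $Z_+^jb_+$ in $\mathrm e^{Z_+s}b_+$ is $O(s^j)$. So (c) holds for the whole reachable set.

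*A reference trajectory whose output is rarely small.* For $0\le\beta\le L/2$, let $\varepsilon^\beta$ be the output under the feedback $\zeta=\beta|\varepsilon|$. For $\beta>\beta'$,
$$\varepsilon^\beta-\varepsilon^{\beta'}=(\beta-\beta')\,G*|\varepsilon^{\beta'}|+\beta\,G*\big(|\varepsilon^\beta|-|\varepsilon^{\beta'}|\big).$$
By (15), the first term lies between $\frac14(\beta-\beta')I(t)$ and $4(\beta-\beta')I(t)$. The modulus of the second is at most $\frac1{40}\max_{[0,t]}|\varepsilon^\beta-\varepsilon^{\beta'}|$. This maximum is therefore at most $5(\beta-\beta')I(t)$, and
$$\varepsilon^\beta(t)-\varepsilon^{\beta'}(t)\ge\tfrac18(\beta-\beta')I(t).$$
Put $\delta=L/(200n)$ and $\Gamma_\beta=\{t:|\varepsilon^\beta(t)|\ge\delta I(t)\}$. If $\beta$ is uniformly distributed, each $t$ lies outside $\Gamma_\beta$ with probability at most $32\delta/L$.

Let $\tau_i=2^{-i}\tau_0$ and $I_i=I(\tau_0-\tau_i)$. Call $i$ *good* if $\Gamma_\beta$ covers at least half of $[\tau_0-\tau_i,\tau_0-\tau_{i+1}]$. Each $i$ fails to be good with probability at most $64\delta/L$. For $j\ge1$,
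$$\mu_j\le\sum_i\tau_i^jI_{i+1}\le2^j\sum_i\tau_i^jI_i<\infty .$$
By Markov's inequality, the good indices carry at least half of the last sum, except with probability at most $128\delta/L<1/n$. We may thus fix $\beta$ such that
$$\sum_{i\text{ good}}\tau_i^jI_i\gtrsim\mu_j\qquad(j=1,\dots,n).\tag{16}$$

*A convex family of admissible inputs.* Put $\chi=|\varepsilon^\beta|\mathbf 1_{\Gamma_\beta}$. By (15),
$$\int_0^t\chi\ge(\tfrac12-\delta\tau_0)I(t)\ge\tfrac14I(t).\tag{17}$$
Consider all inputs $\zeta=(\beta+\kappa(t))\chi$ with $\kappa$ measurable and $|\kappa|\le\delta/20$. Their outputs satisfy
$$|\varepsilon-\varepsilon^\beta|\le L\tau_0\delta I(t)+\tfrac15\delta I(t)\le\tfrac14\delta I(t).$$
Hence $|\varepsilon|\ge\frac34\chi$, while $|\zeta|\le\frac34L\chi$, so these inputs are admissible. Their end states form a translate $Q$ of a symmetric compact convex set $Q'$ with support function
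$$\max\ell Q'=\frac\delta{20}\int_0^{\tau_0}|\ell\mathrm e^{As}B|\,\chi(\tau_0-s)\,ds.\tag{18}$$

*The size of $Q'$.* Put $\ell_j=\ell A^jB$. If $\tau\le\tau_0$ and $E\subset[0,\tau]$ has measure at least $\tau/4$, then
$$\int_E|\ell\mathrm e^{As}B|\,ds\gtrsim\sum_{j<n}|\ell_j|\tau^{j+1}.$$
For the Taylor polynomial $\sum_{j<n}\ell_js^j/j!$ this follows from the Remez inequality. By controllability, the remainder is at most $K|\ell|\tau^n\lesssim\tau\sum_{j<n}|\ell_j|\tau^j$, which is negligible for small $\tau_0$.

Apply this estimate to the part of $\Gamma_\beta$ in each good interval, where $\chi\ge\delta I_i$. By (16) and (18), $\max\ell Q'\gtrsim\sum_{j<n}|\ell_j|\mu_{j+1}$ for all $\ell$. Equivalently,
$$Q'\supset\Big\{\sum_{j<n}\alpha_jA^jB:\ |\alpha_j|\le c\,\mu_{j+1}\Big\}.\tag{19}$$

Let $\ell$ be the coordinate $\alpha_0$. For small $\tau_0$ we have $\ell\mathrm e^{As}B\ge\frac12$, so (17) and (18) give a point of $Q'$ with $\alpha_0\gtrsim\mu_0$. The pyramid with this apex over the section $\alpha_0=0$ of the box (19) proves (a).

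Next take $\ell=\ell'\Pi$ with $\ell'b_+=1$. Then $\ell B=0$ and $\ell AB=1$, so $\ell\mathrm e^{As}B\ge s/2$ for small $\tau_0$. Integrating (17) gives $\int(\tau_0-t)\chi\ge\mu_1/4$. Thus $\Pi Q'$ contains a point of norm at least $c\mu_1$. By (19) it also contains a ball of radius $c\mu_n$ about the origin. This proves (b). ∎

**Lemma 3.** *Let $S$ be a bounded set of positive diameter, and fix any integrable control on $[0,\Delta]$, $\Delta\ge3$. There are integer powers of two $\mu_0\ge\dots\ge\mu_n$, a convex body $Q$ of states reachable from $S$ at time $\Delta$, and a compact set $U$ depending only on $\mu$ and $\Delta$, such that*

*(a) $\mu_n\gtrsim\mathrm e^{\lambda\Delta}\operatorname{diam}S$ and $\operatorname{vol}Q\gtrsim\mu_0\mu_n^{n-1}$;*

*(b) $\Pi Q-\mathrm e^{Z_+\Delta}\Pi\overline S\subset U$;*

*(c) $\operatorname{vol}U/\operatorname{vol}\Pi Q\lesssim\Delta^K\mathrm e^{\sigma_+\Delta}\operatorname{vol}Q/\mu_n^n$.*

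*Proof.* Let $D(t)$ be the diameter of the set reachable from $S$ at time $t$, and put $t_*=\Delta-\tau_0$. By (4), $D(t_*)\gtrsim\mathrm e^{\lambda(t_*-t)}D(t)$ for $t\le t_*$.

Take two states reachable at $t_*$ whose difference $d$ has $|d|\ge D(t_*)/2$. Their subsequent outputs for $\theta=0$ differ by $C\mathrm e^{At}d$. By observability, one of the two states, say $e'$, has $\mu_n\gtrsim D(t_*)$ in Lemma 2. Let $Q$ and $\mu$ be given by that lemma for $e'$ on $[t_*,\Delta]$. Round each $\mu_j$ up to a power of two, which changes only constants. Then
$$D(t)\lesssim\mu_n\mathrm e^{-\lambda(\Delta-t)}\qquad(0\le t\le t_*),\tag{20}$$
and (a) follows.

Now follow any $e\in S$ with $\theta=0$ up to time $t_*$. Let $\varepsilon$ be the output and $e''$ the end state. Lemma 2(a) gives $\int_{t-\tau_0}^t|\varepsilon|\lesssim D(t)$ for $\tau_0\le t\le t_*$. By (20),
$$\int_0^{t_*}\mathrm e^{\lambda(\Delta-t)}|\varepsilon|\,dt\lesssim\Delta\mu_n,\qquad|e'-e''|\lesssim\mu_n .$$
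For $\tilde e\in Q$ we have the identity
$$\Pi\tilde e-\mathrm e^{Z_+\Delta}\Pi e=\big(\Pi\tilde e-\mathrm e^{Z_+\tau_0}\Pi e'\big)+\mathrm e^{Z_+\tau_0}\Pi(e'-e'')+\int_0^{t_*}\mathrm e^{Z_+(\Delta-t)}b_+\varepsilon\,dt .$$
Let $\mathcal E$ be the convex hull of the images of the unit ball under $\mathrm e^{(Z_+-\lambda I)s}$, $0\le s\le\Delta$. The identity and Lemma 2(c) prove (b) with
$$U=K\big(\mathcal B(\mu)+\Delta\mu_n\mathcal E\big).$$

The Jordan form of $Z_+$ gives $\operatorname{vol}\mathcal E\lesssim\Delta^{m^2}\mathrm e^{\sigma_+\Delta}$. The box $\mathcal B(\mu)$ is covered by at most $K\prod_{j<m}(\mu_j/\mu_n)$ balls of radius $\mu_n$, and $\mathcal E$ contains the unit ball. Hence
$$\operatorname{vol}U\lesssim\Delta^{m^2+m}\mathrm e^{\sigma_+\Delta}\mu_0\cdots\mu_{m-1}.$$
Since every ratio $\mu_j/\mu_n$ is at least one,
$$\frac{\mu_0\cdots\mu_{m-1}}{\mu_1\mu_n^{m-1}}\le\frac{\mu_0\mu_2\cdots\mu_n}{\mu_n^n}.$$
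Now (c) follows from Lemma 2(a) and (b). ∎

## Appendix C: Volume growth in a resonator

**Lemma 4.** *Let $J,B,C$ be as in the proof of Theorem 2, with $\delta$ small and $L\le\delta^3$. Consider (2) with $A=J$ and any integrable control on $[0,\pi]$. There is a bi-Lipschitz bijection $F$ of $\mathbb R^n$ such that $F(e)$ is reachable from $e$ at time $\pi$, and $\det DF\ge\mathrm e^{2L(1-K\delta)}$ almost everywhere.*

*Proof.* Let $y_e$ be the output from the initial state $e$ for $\theta=0$. It is affine in $e$. Put
$$M_e=\int_0^\pi|y_e|,\qquad\sigma_e(t)=\int_0^\pi\operatorname{sign}(s-t)\,y_e(s)\,ds,\qquad\psi_e=\operatorname{sat}\frac{\sigma_e}{\delta M_e},$$
where $\operatorname{sat}$ is truncation to $[-1,1]$. By observability $M_e$ vanishes for at most one $e$, and there we set $\psi_e=0$.

Apply the admissible input $\zeta=L\psi_e|\varepsilon|$. Write its contribution to the state as $\mathrm e^{Jt}v_e(t)$, and put $b(t)=\mathrm e^{-Jt}B$. Then
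$$\dot v_e=Lb(t)\psi_e|\varepsilon_e|,\qquad\varepsilon_e=y_e+C\mathrm e^{Jt}v_e,\qquad v_e(0)=0,$$
and the end state is $F(e)=\mathrm e^{J\pi}(e+v_e(\pi))+\text{const}$.

Gronwall's inequality gives $|v_e|\le KLM_e$. The functions $\sigma_e$ and $M_e$ are Lipschitz in $e$, and $|\sigma_e|\le M_e$. Hence $|\psi_e-\psi_{e'}|\le K|e-e'|/(\delta M_e)$. A second use of Gronwall's inequality gives
$$|v_e(t)-v_{e'}(t)|\le(KL/\delta)\,|e-e'| .$$
Thus $F$ is a bi-Lipschitz bijection, and
$$\det DF\ge1+\operatorname{tr}Dv_e(\pi)-KL\delta.\tag{21}$$

Let $\partial$ denote differentiation with respect to $e$ in the direction $b(t)$. For almost every $e$,
$$\operatorname{tr}Dv_e(\pi)=L\int_0^\pi\partial\big(\psi_e|\varepsilon_e|\big)\,dt=L\int_0^\pi|y_e|\,\partial\psi_e\,dt+O(L\delta).$$
Here we used $|\partial\varepsilon_e|\le|CB|+KL/\delta\le K\delta$, together with $|\partial\psi_e|\le K/(\delta M_e)$ and $|\varepsilon_e-y_e|\le KLM_e$.

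Since $C\mathrm e^{Js}B=\sin s+O(\delta)$ for $|s|\le\pi$,
$$\partial\sigma_e(t)=\int_0^\pi\sin|s-t|\,ds+O(\delta)=2+O(\delta).$$
On the set where $|\sigma_e|<\delta M_e$ we therefore have
$$\partial\psi_e=\frac{2+O(\delta)}{\delta M_e},\qquad|\dot\psi_e|=\frac{2|y_e|}{\delta M_e}.$$
Outside this set both derivatives vanish almost everywhere. Hence
$$\int_0^\pi|y_e|\,\partial\psi_e\,dt\ge(1-K\delta)\int_0^\pi|\dot\psi_e|\,dt .$$

The last integral is at least $2$, whatever the control. If $\psi_e$ never reaches $\pm1$, it equals $2/\delta$. If $\psi_e$ does reach $\pm1$, the bound follows from $\psi_e(\pi)=-\psi_e(0)$. So $\operatorname{tr}Dv_e(\pi)\ge2L(1-K\delta)$, and (21) completes the proof. ∎
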